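\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\hH}{\widehat{\mathcal{H}}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title[Policy iteration for nonsmooth solutions of HJI equations]{Policy iteration for nonsmooth solutions of Hamilton-Jacobi-Isaacs equations with control constraints}
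\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bilevel policy iteration for undiscounted nonlinear $\cH_\infty$ control with convex control constraints is analyzed without assuming that the value function is differentiable or that the successive closed loops are stable. We require Lipschitz dynamics, a state cost of quadratic size, and an initial control with a smooth strict storage function. Each evaluation may be smoothed within an arbitrarily small tolerance. The outer loop is then well defined and robustly stabilizing, for first-order and for degenerate second-order equations. If the disturbance enters only the drift and dominates the control, in the sense of an explicit matrix inequality, this loop converges geometrically to the least nonnegative viscosity solution. An example shows that the threshold in the inequality is sharp. For bounded constraint sets, convergence also holds when disturbance and noise together dominate the control. For such sets the solution is recovered without any domination by a vanishing artificial noise and a one-sided limit in the attenuation level. The inner loop converges when the disturbance enters only the drift, provided that a vanishing noise is added if the diffusion is degenerate.
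\end{abstract}

\maketitle

\section{Introduction}

Dynamic programming reduces the design of an optimal feedback to the solution of a Hamilton-Jacobi equation. In nonlinear $\cH_\infty$ control the feedback must also withstand an unknown disturbance. The underlying problem is then a zero-sum differential game, and the equation is of Hamilton-Jacobi-Isaacs (HJI) type \cite{V92,S96}. Its solution is in general not differentiable and has to be understood in the viscosity sense \cite{BCD97}.

Policy iteration replaces the HJI equation by a sequence of linear equations. In its bilevel form \cite{BM98,ALH06}, an inner loop updates the disturbance in order to evaluate the worst-case cost of the current control, and an outer loop updates the control from the gradient of that cost. Kundu and Kunisch \cite{KK26}, building on \cite{KK20}, impose hard convex constraints by a projection and treat both deterministic and stochastic systems. They prove that the two loops are monotone, assuming that the value function and all iterates are $C^1$ or $C^2$ and that every closed loop met along the way is asymptotically stable. To identify the limits they also assume that the derivatives of the iterates are equicontinuous. They give no rate, and they pose convergence in the viscosity framework as an open problem.

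Most other convergence results rely on linearity, ellipticity or discretization. For linear-quadratic problems the outer loop has a global linear rate \cite{CM22}. For nondegenerate diffusions we mention the exponential rate of \cite{KSS20}, the superlinear convergence for games on bounded domains in \cite{IRZ21}, the analysis of nonconvex viscous equations on a finite horizon in \cite{G26}, and the treatment of discounted one-player problems with controlled diffusion in \cite{WZ26}. For degenerate equations, \cite{TTZ23,GTZ25,CK26} introduce difference quotients and artificial viscosity, on a finite horizon or with a discount. For undiscounted one-player problems with smooth data and no constraints, the regularity of the iterates is studied in \cite{EAH25}. Local smoothness of a finite-horizon Isaacs value function is proved in \cite{KS26}.

In this article we study the undiscounted problem of \cite{KK26} on the whole space. Its hypotheses on the value function and on the iterates are replaced by quadratic bounds on the state cost and one strict dissipation inequality for the initial control (Assumptions \ref{a1} and \ref{a2}). The projection formula for the control is unchanged. It is applied to a smooth storage function which approximates the worst-case cost within a prescribed tolerance. Under these assumptions we obtain the following results.
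\begin{enumerate}
\item The outer loop can always be carried out. Each of its controls is stabilizing and has gain at most the attenuation level $\gamma$ (Theorem \ref{t:well}).
\item If the disturbance enters only the drift and dominates the control with a factor $\theta<1$, see \eqref{dom0}, the error contracts by $\theta$ at each step, up to the tolerance (Theorems \ref{t:det} and \ref{t:outer}). No noise is needed. For every $\theta>1$ convergence can fail (Section \ref{s:ex}).
\item If the constraint set is bounded, it suffices that disturbance and noise together dominate the control. The noise may be degenerate and may depend on the disturbance (Theorem \ref{t:outer}).
\item If the constraint set is bounded and no domination is assumed, a vanishing artificial noise and a one-sided limit in $\gamma$ recover the viscosity solution (Theorem \ref{t:visc}).
\item If the disturbance enters only the drift, the inner loop is stable and converges when the noise is nondegenerate off the origin. Otherwise it yields the evaluation in the limit of vanishing artificial noise (Theorem \ref{t:inner}).
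\end{enumerate}

The convergence proofs use no bound on derivatives of the iterates. They rest on one observation. The loss caused by computing the control from a wrong gradient is at most quadratic in the gradient error. Mixing two storage functions produces a gain of the same order, because one disturbance cannot be the worst for both. This gain has no counterpart in one-player problems. The noise is exploited through a nonlinear function of the error, an idea that goes back to the Hopf-Cole transformation and is used in other forms in \cite{Ko00,GTZ25,G26}. Our smoothing combines inf-convolution, Krylov's shaking of the coefficients \cite{Kr00} and Richberg's gluing \cite{R68}. For the smoothing of deterministic storage functions see \cite{RS00}.

Section \ref{s:det} states the algorithm and proves the geometric rate for first-order equations. Section \ref{s:sto} treats stochastic systems, and its results include the deterministic case. Section \ref{s:ex} contains two examples, which are followed by concluding remarks.

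\section{Robust control of deterministic systems}\label{s:det}

We consider the game
\begin{equation}\label{cost}
\inf_{u}\,\sup_{w\in\cW}\ \cJ(u,w;x),\qquad
\cJ(u,w;x)=\int_0^\infty\big(\ell(y)+|u|_R^2-\gamma^2|w|_P^2\big)\,dt,
\end{equation}
for the system
\begin{equation}\label{ode}
\dot y=f(y)+g(y)u+h(y)w,\qquad y(0)=x\in\R^d .
\end{equation}
The control takes values in $U\subset\R^m$, and $\cW=L^2(\R_+;\R^q)$. The matrices $R$ and $P$ are symmetric positive definite, and $|u|_R^2=u^tRu$. We write $B_r(x)$ for open balls and $B_r=B_r(0)$.

\begin{assumption}\label{a1}
The maps $f,g,h$ are Lipschitz, $g$ and $h$ are bounded, and $f(0)=0$. The set $U$ is closed and convex, with $0\in U$. The function $\ell$ is locally Lipschitz, and $c|x|^2\le\ell(x)\le C|x|^2$ for some $c,C>0$.
\end{assumption}

For a differentiable function $\psi$ put
\[
\cH[\psi](x;u,w)=\nabla\psi(x)^t\big(f(x)+g(x)u+h(x)w\big)+\ell(x)+|u|_R^2-\gamma^2|w|_P^2 .
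\]
With $p=\nabla\psi(x)$, this expression is minimized over $U$ and maximized over $\R^q$ at
\[
\hat u(x,p)=\cP_U\Big(-\frac12R^{-1}g(x)^tp\Big),\qquad
\hat w(x,p)=\frac1{2\gamma^2}P^{-1}h(x)^tp,
\]
where $\cP_U$ is the projection in the norm $|\cdot|_R$. For a feedback $u:\R^d\to U$ we set
\begin{gather*}
\hH[\psi](x;w)=\cH[\psi]\big(x;\hat u(x,\nabla\psi(x)),w\big),\\
G[\psi](x)=\sup_w\hH[\psi](x;w),\qquad F_u[\psi](x)=\sup_w\cH[\psi](x;u(x),w).
\end{gather*}
The HJI equation is $G[V]=0$, and $F_u[V]=0$ is the equation for the worst-case cost of $u$. Note that $G\le F_u$.

\begin{definition}
A lower semicontinuous function $S:\R^d\to[0,\infty)$ is a \emph{supersolution} of $G$ if $G[\psi](x)\le0$ whenever $\psi\in C^2$ touches $S$ locally from below at $x$. It is \emph{$\delta$-strict} if this remains true after $\delta(|x|^2+|w|^2)$ is added to $\cH$, and \emph{strict} if it is $\delta$-strict for some $\delta>0$. The same terms are used for $F_u$ when $u$ is continuous.
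\end{definition}

Thus supersolutions are nonnegative by definition. For first-order equations, $C^1$ test functions give the same notion. The stability results of \cite[Sections 4 and 6]{CIL92}, applied for each fixed $w$, show that the class of supersolutions is closed under minima, lower semicontinuous envelopes of infima, and lower half-relaxed limits. If the class is nonempty, it therefore has a least element. We write
\[
V_\gamma\ \text{ for the least supersolution of }G,\qquad V^u\ \text{ for the least supersolution of }F_u .
\]
Then $V_\gamma\le V^u$. By Perron's method \cite[Section 4]{CIL92}, $V_\gamma$ is a possibly discontinuous viscosity solution of the HJI equation, and hence the least nonnegative one. This is the description of the value used in the viscosity theory of $\cH_\infty$ control \cite{S96}, \cite[Appendix B]{BCD97}. We return to its relation with \eqref{cost} in Remark \ref{r:value}.

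\begin{assumption}\label{a2}
There are a map $u_0:\R^d\to U$, a number $\delta_0>0$, and a function $V_0\in C^2(\R^d)$ with bounded Hessian and $V_0\ge0=V_0(0)$, such that
\[
\cH[V_0](x;u_0(x),w)\le-\delta_0(|x|^2+|w|^2)\qquad\text{for all }x,w .
\]
\end{assumption}

In particular $V_0(x)\le M|x|^2$ and $|\nabla V_0(x)|\le 2M|x|$ for some $M>0$. Some condition on the gain of $u_0$ is needed. For $\dot y=u+w$, $\ell=y^2$, $R=P=1$ and $U=\R$, every $\gamma>1$ is attainable, but the stabilizing control $u_0=-\eps y$ has infinite worst-case cost if $\eps<1/\gamma$.

\begin{algo}\label{alg}
Choose tolerances $\eps_i\ge0$ with $\eps_i\to0$ and nondecreasing radii $r_i\in(0,\infty]$ with $r_i\to\infty$. For $i=1,2,\dots$ proceed as follows.
\begin{enumerate}
\item[(a)] Update the control: $u_i(x)=\hat u(x,\nabla V_{i-1}(x))$.
\item[(b)] Evaluate it, that is, determine $V^{u_i}$. This is the task of the inner loop.
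\item[(c)] Choose a supersolution $V_i\in C^2(\R^d)$ of $F_{u_i}$ such that
\[
V_i\le V_{i-1}\ \text{ on }\R^d,\qquad V_i\le V^{u_i}+\eps_i\ \text{ on }B_{r_i}.
\]
\end{enumerate}
\end{algo}

\begin{remark}
Since $F_{u_i}[V_{i-1}]=G[V_{i-1}]\le0$, the function $V^{u_i}$ exists and $V^{u_i}\le V_{i-1}$. If it is smooth, one may take $V_i=V^{u_i}$, $\eps_i=0$ and $r_i=\infty$, which is the outer loop of \cite{KK26}. Theorem \ref{t:well} shows that step (c) is always possible when $\eps_i>0$ and $r_i<\infty$.
\end{remark}

The strengths of the two players are measured by the quadratic forms
\[
\cA(x,\xi)=\frac14\,\xi^tg(x)R^{-1}g(x)^t\xi,\qquad
\cB(x,\xi)=\frac1{4\gamma^2}\,\xi^th(x)P^{-1}h(x)^t\xi .
\]

\begin{lemma}\label{l:alg}
Let $\psi_1,\psi_2$ be differentiable at $x$, and let $\xi=\nabla(\psi_1-\psi_2)(x)$. Then for all $w$
\begin{equation}\label{loss}
\cH[\psi_2]\big(x;\hat u(x,\nabla\psi_1(x)),w\big)\le\hH[\psi_2](x;w)+\cA(x,\xi).
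\end{equation}
If $G[\psi_1](x)\le0$ and $G[\psi_2](x)\le0$, then for all $w$ and all $s\in[0,1]$
\begin{equation}\label{gain}
(1-s)\hH[\psi_1](x;w)+s\,\hH[\psi_2](x;w)\le-s(1-s)\,\cB(x,\xi).
\end{equation}
\end{lemma}

\begin{proof}
Put $z_l=-\frac12R^{-1}g^t\nabla\psi_l(x)$ and $v_l=\cP_Uz_l$. The part of $\cH[\psi_2]$ that depends on $u$ is $|u-z_2|_R^2-|z_2|_R^2$. By the variational inequality for the projection,
\begin{align*}
|v_1-z_2|_R^2-|v_2-z_2|_R^2&=|v_1-z_1|_R^2-|v_2-z_1|_R^2+2(v_1-v_2)^tR(z_1-z_2)\\
&\le-|v_1-v_2|_R^2+2(v_1-v_2)^tR(z_1-z_2)\le|z_1-z_2|_R^2 .
\end{align*}
The last quantity is $\cA(x,\xi)$, which proves \eqref{loss}.

With $w_l=\hat w(x,\nabla\psi_l(x))$ we have $\hH[\psi_l](x;w)=G[\psi_l](x)-\gamma^2|w-w_l|_P^2$. Now \eqref{gain} follows from
\[
(1-s)|w-w_1|_P^2+s|w-w_2|_P^2\ge s(1-s)|w_1-w_2|_P^2
\]
and $\gamma^2|w_1-w_2|_P^2=\cB(x,\xi)$.
\end{proof}

\begin{theorem}\label{t:det}
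Let Assumptions \ref{a1} and \ref{a2} hold, and suppose that for some $\theta\in(0,1)$
\begin{equation}\label{dom0}
g(x)R^{-1}g(x)^t\le\theta\,\gamma^{-2}h(x)P^{-1}h(x)^t\qquad\text{for all }x\in\R^d .
\end{equation}
\begin{enumerate}
\item[(i)] The iterates of Algorithm \ref{alg} decrease to $V_\gamma$ locally uniformly, and on $B_{r_1}$
\begin{equation}\label{rate0}
0\le V_i-V_\gamma\le\theta^i(V_0-V_\gamma)+\sum_{l=1}^i\theta^{i-l}\eps_l .
\end{equation}
It suffices here that the $V_i$ are of class $C^1$.
\item[(ii)] If $h(x)$ has rank $d$ for all $x$, step (c) can be omitted. Define $u_i$ by step (a) almost everywhere. Among the locally Lipschitz functions $V$ with $0\le V\le V_{i-1}$ and $F_{u_i}[V]\le0$ almost everywhere, there is a least one, which we take as $V_i$. These iterates satisfy $0\le V_i-V_\gamma\le\theta^i(V_0-V_\gamma)$ on $\R^d$.
\end{enumerate}
\end{theorem}

\begin{proof}
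(i) Let $\psi$ touch $\Psi=\theta V_{i-1}+(1-\theta)V_\gamma$ from below at $x$. Then $\phi=(\psi-\theta V_{i-1})/(1-\theta)$ touches $V_\gamma$ from below at $x$, so $G[\phi](x)\le0$. With $\xi=\nabla(V_{i-1}-\phi)(x)$, Lemma \ref{l:alg} gives for all $w$
\begin{equation}\label{mix0}
\begin{aligned}
\cH[\psi](x;u_i(x),w)&=\theta\,\hH[V_{i-1}](x;w)+(1-\theta)\,\cH[\phi](x;u_i(x),w)\\
&\le(1-\theta)\big(\cA(x,\xi)-\theta\cB(x,\xi)\big)\le0 .
\end{aligned}
\end{equation}
Hence $\Psi$ is a supersolution of $F_{u_i}$, and $V^{u_i}\le\Psi$. It follows that
\[
0\le V_i-V_\gamma\le\theta(V_{i-1}-V_\gamma)+\eps_i\qquad\text{on }B_{r_i},
\]
which implies both assertions.

(ii) As a function of $p=\nabla\psi(x)$, the operator $G$ equals
\[
p^tf(x)+\ell(x)+\min_{u\in U}\big|u+\tfrac12R^{-1}g(x)^tp\big|_R^2+(\cB-\cA)(x,p).
\]
Since $\cB-\cA\ge(1-\theta)\cB$, it is convex, and coercive locally uniformly in $x$. By coercivity, locally bounded supersolutions are locally Lipschitz, with constants that depend only on the data. By convexity, and since the subdifferential is contained in Clarke's generalized gradient, a nonnegative locally Lipschitz function is a supersolution exactly when $G\le0$ almost everywhere.

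By induction the class in (ii) contains $V_{i-1}$. Its members are supersolutions of $G$, so they are locally equi-Lipschitz and lie above $V_\gamma$. The class is closed under minima. By Mazur's lemma and the convexity of $F_{u_i}$ in $p$, it is closed under locally uniform limits. It therefore contains its infimum. Finally, \eqref{mix0} holds almost everywhere with $\psi=\Psi$ and $\phi=V_\gamma$. So $\Psi$ belongs to the class, and $V_i\le\Psi$.
\end{proof}

\begin{remark}
For $h=g$, condition \eqref{dom0} holds if $\gamma^2P\le\theta R$. It describes problems in which the control is more expensive than the disturbance. This is a real restriction, but Section \ref{s:ex} shows that it cannot be relaxed to any $\theta>1$.
\end{remark}

\section{Robust control of stochastic systems}\label{s:sto}

We now replace \eqref{ode} by
\begin{equation}\label{sde}
dy=\big(f(y)+g(y)u+h(y)w\big)\,dt+\sigma(y,w)\,dW,\qquad\sigma(x,w)=g_1(x)+g_2(x)w .
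\end{equation}
Here $W$ is a Wiener process and $g_2(x)w=\sum_lw_lg_2^l(x)$. The space $\cW$ consists of the progressively measurable processes with $\E\int_0^\infty|w|^2dt<\infty$, and $\cJ$ is the expected cost. From now on, Assumption \ref{a1} also requires that $g_1,g_2$ are Lipschitz, that $g_1(0)=0$, and that $g_2$ is bounded. The case $\sigma\equiv0$ is allowed.

The term $\frac12\Tr[\sigma^t\nabla^2\psi\,\sigma]$ is added to $\cH[\psi]$, and $\cL^{u,w}$ denotes the generator of \eqref{sde}. The definitions, Assumption \ref{a2} and Algorithm \ref{alg} are otherwise unchanged. As $G$ may be infinite, its subsolution inequality refers to its upper semicontinuous envelope. \emph{If $g_2\not\equiv0$ we redefine $\cB=0$.} With this convention Lemma \ref{l:alg} remains valid for $C^2$ functions.

We shall also use the \emph{$\nu$-system}, obtained by adding $\sqrt\nu\,\varrho(y)\,dW'$ to \eqref{sde}. Here $\varrho(x)=\min\{|x|,1\}$ and $W'$ is an independent Wiener process in $\R^d$. This adds $\frac\nu2\varrho^2\Delta\psi$ to $\cH[\psi]$. A strict $C^2$ supersolution with bounded Hessian remains strict for small $\nu$. In particular, Assumptions \ref{a1} and \ref{a2} persist.

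We begin with three lemmas on supersolutions.

\begin{lemma}\label{l:chain}
Let $V\in C^2$, let $S$ be lower semicontinuous, and put $e=V-S$. Let $\omega$ be continuous and nondecreasing, and of class $C^2$ with $\omega'>0$ near $e(x)$. If $\psi$ touches $V-\omega(e)$ from below at $x$, then some $\phi\in C^2$ touches $S$ from below at $x$ and satisfies there, for all $u$ and $w$,
\begin{equation}\label{chain}
\cH[\psi]=(1-s)\cH[V]+s\,\cH[\phi]-\tfrac12\omega''(e(x))\,|\sigma^t\xi|^2,
\end{equation}
where $s=\omega'(e(x))$ and $\xi=\nabla(V-\phi)(x)$.
\end{lemma}

\begin{proof}
Put $\phi=V-\omega^{-1}(V-\psi)$ near $x$, using the local inverse. The inequality $V-\psi\ge\omega(e)$ gives $\phi\le S$, with equality at $x$. Differentiate $\psi=V-\omega(V-\phi)$ twice, and use that $\cH$ is affine in the derivatives.
\end{proof}

In the next two lemmas $\cG$ is either $F_u$ with $u$ locally Lipschitz, or $G$ with $U$ bounded. A control value $v$ is \emph{available at $x$} if $v=u(x)$ in the first case, and if $v\in U$ in the second.

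\begin{lemma}\label{l:reg}
Let Assumption \ref{a1} hold. Let $S$ be a locally bounded $\delta$-strict supersolution of $\cG$, where $\delta\ge0$, and let $r,a>0$. There is a semiconcave function $\tilde S$ on $B_r$ with
\[
\inf_{B_a(x)}S\le\tilde S(x)\le S(x)+a
\]
and with the following property. If $\psi$ touches $\tilde S$ from below at $x$, then for some $v$ available at $x$ and all $w$
\begin{equation}\label{approx}
\cH[\psi](x;v,w)\le-\delta(|x|^2+|w|^2)+a(1+|w|^2).
\end{equation}
If $\cG=F_u$, one can take $\tilde S\in C^\infty$.
\end{lemma}

\begin{proof}
Since $S$ need not be continuous, we use a logarithmic penalty. For $\kappa,\eps>0$ put
\[
\Pi(z)=\kappa\log\big(1+|z|^2/\eps^2\big),\qquad T(x)=\min_{|y|\le r+2}\{S(y)+\Pi(x-y)\}.
\]
Then
\begin{equation}\label{pen}
|\nabla\Pi(z)|=\frac{2\kappa|z|}{\eps^2+|z|^2}\le\frac\kappa\eps,\qquad
\nabla^2\Pi(z)\le\frac{2\kappa}{\eps^2+|z|^2}\,I .
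\end{equation}
So $T$ is semiconcave and has Lipschitz constant $\kappa/\eps$. Let $x\in B_{r+1}$, let $y$ be a minimizer, and put $z=x-y$. We have $S(y)\le T(x)\le S(x)$ and $|z|\le\eps\exp(\sup_{B_{r+1}}S/2\kappa)$. For fixed $\kappa$, the distance $|z|$ thus tends to zero with $\eps$, uniformly in $x$. We take $\eps$ so small that $\eps+|z|<1$.

Let $\psi$ touch $T$ from below at $x$, and write $p=\nabla\psi(x)$, $X=\nabla^2\psi(x)$. Then $p=\nabla\Pi(z)$ and $X\le\nabla^2\Pi(z)<\Lambda I$, where $\Lambda=3\kappa/(\eps^2+|z|^2)$. Define a symmetric matrix $Y$ by
\begin{equation}\label{defY}
\eta^tY\eta=\max_\xi\big\{\xi^tX\xi-\Lambda|\xi-\eta|^2\big\}.
\end{equation}
The maximizer $\xi$ is linear in $\eta$. Inserting it, we find for small $\eta$
\[
S(y+\eta)\ge\psi(x+\xi)-\Pi(z+\xi-\eta)\ge S(y)+p^t\eta+\tfrac12\eta^tY\eta+o(|\eta|^2).
\]
Thus $(p,Y)$ is a second-order subjet of $S$ at $y$. The $\delta$-strict inequality therefore holds at $y$ for $(p,Y)$ and some control available at $y$.

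Now let $|x'-x|\le\eps$, so that $|x'-y|^2\le2(\eps^2+|z|^2)$. Applying \eqref{defY} to the columns of $\sigma$, we get
\[
\Tr[\sigma(x',w)^tX\sigma(x',w)]\le\Tr[\sigma(y,w)^tY\sigma(y,w)]+\Lambda|\sigma(x',w)-\sigma(y,w)|^2 .
\]
The last term is at most $C\kappa(1+|w|^2)$. By \eqref{pen}, moving the drift from $y$ to $x'$ costs at most $C|p||x'-y|(1+|w|)\le C\kappa(1+|w|)$. The remaining terms change by at most $C(\eps+|z|)$. Here $C$ is independent of $\kappa$ and $\eps$. We choose first $\kappa\le a$ and then $\eps$ small, with $\eps+|z|<a$. Then $(p,X)$ satisfies \eqref{approx} with all coefficients, the control and the right-hand side evaluated at $x'$. The choice $x'=x$ proves the lemma with $\tilde S=T$.

If $\cG=F_u$, fix $x'\in B_r$ and $w$. We have just obtained a linear inequality with constant coefficients. By Alexandrov's theorem, $(\nabla T,\nabla^2T)$ satisfies it almost everywhere in $B_\eps(x')$. It also holds in the sense of distributions, because the singular part of $\nabla^2T$ is negative semidefinite. Let $\tilde S$ be the convolution of $T$ with a standard mollifier supported in $B_\eps$. Then $\tilde S$ satisfies \eqref{approx} classically at $x'$. The two bounds on $\tilde S$ follow from $|\tilde S-T|\le\kappa$ and $\eps+|z|<a$.
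\end{proof}

Suppose that $U$ is bounded, or that $\cG=F_u$ and $u=\hat u(\cdot,\nabla V_0)$ outside a compact set. By Assumption \ref{a2} and the linear growth of $\nabla V_0$, there is $\rho_0\ge1$ such that
\begin{equation}\label{far}
\cH[V_0](x;v,w)\le-\tfrac12\delta_0(|x|^2+|w|^2)\quad\text{if }|x|\ge\rho_0\text{ and $v$ is available at }x .
\end{equation}
This allows us to work on compact sets that avoid the origin.

\begin{lemma}\label{l:loc}
Let Assumptions \ref{a1} and \ref{a2} hold. If $\cG=F_u$, assume that $u=\hat u(\cdot,\nabla V_0)$ outside a compact set. Let $S\le V_0$ be a strict supersolution of $\cG$, and let $r,\eta>0$. There is a continuous function $\hat S$ with the following properties.
\begin{enumerate}
\item[(i)] $0\le\hat S\le V_0$ on $\R^d$, and $\hat S\le S+\eta$ on $B_r$.
\item[(ii)] The set $O=\{\hat S<V_0\}$ has compact closure in $\R^d\setminus\{0\}$.
\item[(iii)] On $O$, the function $\hat S$ is a strict supersolution of $\cG$ and is semiconcave with a uniform constant. If $\cG=F_u$, it is smooth on $O$.
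\end{enumerate}
\end{lemma}

\begin{proof}
Let $S$ be $\delta$-strict with $0<\delta\le\delta_0/2$. Put $\rho=\max\{r,\rho_0\}$ and $e=V_0-S$, so that $0\le e\le M|x|^2$. For $A\ge1$ choose a smooth $\lambda:\R^d\to[0,1+M/(2A)]$ which vanishes on $B_\rho$, equals $1+M/(2A)$ outside some ball $B_{\rho_1}$, and satisfies
\[
|x||\nabla\lambda|+|x|^2|\nabla^2\lambda|\le1/A .
\]
A slowly varying function of $\log|x|$ will do. Define
\[
Q_t(x)=A|x|^2(\lambda(x)-t)^2,\qquad S'=\min_{0\le t\le1}\{(1-t)S+tV_0+Q_t\}.
\]
This function is nonnegative, lower semicontinuous and locally bounded, and $S'=S$ on $B_\rho$.

For $|x|\ge\rho$, the minimizing $t$ is the point of $[0,1]$ nearest to $\lambda(x)-e(x)/(2A|x|^2)$. Hence $0\le\lambda(x)-t\le M/(2A)$. Outside $B_{\rho_1}$ we have $t=1$, and so $S'\ge V_0$ there. For the minimizing $t$, differentiation gives $|\nabla Q_t(x)|\le C|x|/A$ and $|\nabla^2Q_t(x)|\le C/A$. For available controls and $|x|\ge1$, the drift and $\sigma$ are bounded by $C(|x|+|w|)$. We can therefore fix $A$ so large that
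\[
\cL^{v,w}Q_t(x)\le\tfrac12\delta(|x|^2+|w|^2).
\]

Let $\psi$ touch $S'$ from below at such a point $x$. If $t<1$, then $(\psi-tV_0-Q_t)/(1-t)$ touches $S$ from below, and the $\delta$-strict inequality holds for some available $v$. By \eqref{far}, $V_0$ satisfies it for the same $v$. If $t=1$, then $\psi$ touches $V_0+Q_1$ from below, and any available $v$ will do. In both cases $\cH[\psi](x;v,w)\le-\frac12\delta(|x|^2+|w|^2)$. Thus $S'$ is a $\delta/2$-strict supersolution.

Apply Lemma \ref{l:reg} to $S'+\eta/2$ on $B_{\rho_1+2}$, with $a<\min\{1,\eta/2\}$. The result satisfies $\tilde S\ge\eta/2$. So $\tilde S>V_0$ on a ball $B_{\rho_2}$ which does not depend on $a$. If $a$ is small, then also $\tilde S>V_0$ for $\rho_1+1\le|x|<\rho_1+2$, and $a(1+|w|^2)\le\frac14\delta(|x|^2+|w|^2)$ for $|x|\ge\rho_2$. We take $\hat S=\min\{\tilde S,V_0\}$ on $B_{\rho_1+2}$ and $\hat S=V_0$ elsewhere.
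\end{proof}

We call $V$ \emph{admissible} if it is a strict $C^2$ supersolution of $G$, if $V\le V_0$, and if $V=V_0$ outside a compact set. The function $V_0$ is admissible. An admissible $V$ has bounded Hessian, and $|\hat u(x,\nabla V(x))|\le C|x|$.

\begin{theorem}\label{t:well}
Let Assumptions \ref{a1} and \ref{a2} hold.
\begin{enumerate}
\item[(i)] Let $V$ be admissible, $u=\hat u(\cdot,\nabla V)$, and $\eps,r\in(0,\infty)$. There is an admissible $V'\le V$ which is a strict supersolution of $F_u$ and satisfies $V'\le V^u+\eps$ on $B_r$. In particular, $V^u$ is continuous, and Algorithm \ref{alg} can be carried out with admissible iterates whenever $\eps_i>0$ and $r_i<\infty$.
\item[(ii)] Let $V\le V_0$ be any $C^2$ supersolution of $G$, for instance an iterate of Algorithm \ref{alg}. The feedback $u=\hat u(\cdot,\nabla V)$ is locally Lipschitz. For every $w\in\cW$, the closed loop has a global solution, $y(t)\to0$ almost surely, and
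\begin{equation}\label{diss}
\E\int_0^\infty\big(\ell(y)+|u(y)|_R^2\big)\,dt\le V^u(x)+\gamma^2\,\E\int_0^\infty|w|_P^2\,dt .
\end{equation}
Thus the gain is at most $\gamma$. For $w=0$ the origin is globally asymptotically stable in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The function $V$ is a strict supersolution of $F_u$. Since $\cH$ is affine in the derivatives, so is $S=(1-t)V^u+tV\le V_0$ for $t\in(0,1)$. Let $\hat S$ be given by Lemma \ref{l:loc}. Choose a smooth convex function $\vartheta$ which vanishes on $(-\infty,\eta/2]$ and has slope one on $[\eta,\infty)$. Put
\[
V'=V-\vartheta(V-\hat S).
\]
The correction is supported in a compact subset of $O$, so $V'\in C^2$. On $O$ we have $\cH[V']\le(1-\vartheta')\cH[V]+\vartheta'\cH[\hat S]$, so $V'$ satisfies the strict inequality for $F_u$. Moreover $0\le\min\{V,\hat S\}\le V'\le V$, and on $B_r$
\[
V'\le\hat S+\eta\le V^u+tV+2\eta .
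\]
It remains to take $t$ and $\eta$ small.

(ii) Apply Lemma \ref{l:reg} to $V^u$ on $B_{r+1}$, with $\delta=0$. Use It\^o's formula for $\tilde S\ge0$ up to time $T$ or the exit from $B_r$, whichever comes first. Let $a\to0$ and then $r,T\to\infty$. This gives \eqref{diss} with the left integral taken up to the explosion time $\tau$. Hence
\[
I=\E\int_0^\tau\big(|y|^2+|u|^2+|w|^2\big)\,dt<\infty .
\]
The drift of $|y|^2$ is bounded by $C(|y|^2+|u|^2+|w|^2)$. Its quadratic variation is bounded by $C\sup|y|^2\int(|y|^2+|w|^2)\,dt$. Localization and the Burkholder-Davis-Gundy inequality yield
\begin{equation}\label{bdg}
\E\sup_{t<\tau}|y(t)|^2\le C(|x|^2+I),\qquad\lim_{t\uparrow\tau}|y(t)|\ \text{ exists and is finite a.s.}
\end{equation}
So $\tau=\infty$, and the limit is zero because $I<\infty$. For $w=0$ we have $I\le C|x|^2$, and \eqref{bdg} gives stability in probability.
\end{proof}

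\begin{remark}\label{r:value}
By \eqref{diss}, $V^u$ bounds the worst-case cost of $u$. Conversely, for any locally Lipschitz feedback of linear growth, the standard dynamic programming argument shows that the worst-case cost satisfies the supersolution inequality where it is finite; see for instance \cite{BT11}. Whenever admissible iterates converge to $V_\gamma$, this function is therefore the value of \eqref{cost} over such feedbacks, and $(u_i)$ is a minimizing sequence. This interpretation is not used in the proofs.
\end{remark}

We turn to the inner loop, for $g_2\equiv0$. Given $u$, it starts from $w_0=0$ and sets, for $x\ne0$,
\begin{equation}\label{inner}
Z_j(x)=\cJ(u,w_j;x),\qquad w_{j+1}(x)=\hat w(x,\nabla Z_j(x)).
\end{equation}
The closed loops are stopped if they reach the origin, and $Z_j(0)=0$.

\begin{theorem}\label{t:inner}
Let Assumptions \ref{a1} and \ref{a2} hold with $g_2\equiv0$. Let $V$ be admissible and $u=\hat u(\cdot,\nabla V)$.
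\begin{enumerate}
\item[(i)] Suppose that $g_1(x)g_1(x)^t>0$ for $x\neq0$. Then \eqref{inner} is well defined, and $Z_j\in C^2(\R^d\setminus\{0\})$ solves the linear equation $\cH[Z_j](x;u(x),w_j(x))=0$. Each closed loop satisfies $\E\sup_t|y(t)|^2\le C|x|^2$ and $y(t)\to0$ almost surely. The $Z_j$ increase to $V^u$ locally uniformly.
\item[(ii)] For arbitrary $g_1$, including $g_1\equiv0$, part (i) applies to the $\nu$-system for small $\nu>0$. Its limits $V^{u,\nu}$ converge to $V^u$ locally uniformly as $\nu\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) \emph{Stability and monotonicity.} Put $Z_{-1}=0$. Suppose that $Z_{j-1}$ is $C^2$ off the origin, with $0\le Z_{j-1}\le V^u$ and $F_u[Z_{j-1}]\ge0$. This is true for $j=0$. Then $w_j$ is locally Lipschitz off the origin, and $\cH[Z_{j-1}](\cdot\,;u,w_j)\ge0$. Since $V$ is strict,
\[
\cL^{u,w_j}(V-Z_{j-1})\le-\delta(|x|^2+|w_j|^2),\qquad V-Z_{j-1}\ge0 .
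\]
Let $\tau$ be the lifetime of the closed loop in $\R^d\setminus\{0\}$. It\^o's formula gives $I\le C|x|^2$, so \eqref{bdg} applies. The limit of $|y|$ is zero, by the definition of $\tau$ if $\tau<\infty$, and because $I<\infty$ otherwise. We continue $y$ and $w$ by zero after $\tau$. It\^o's formula for $Z_{j-1}\le M|x|^2$ and dominated convergence give $Z_{j-1}\le Z_j$. From \eqref{diss} we get $Z_j\le V^u$.

By the strong Markov property, on each closed ball that avoids the origin, $Z_j$ is the probabilistic solution of the Dirichlet problem for the linear equation, with bounded Borel boundary values. The equation is uniformly elliptic there and has Lipschitz coefficients. So $Z_j$ is a classical solution: this is Schauder theory \cite[Chapter 6]{GT} for continuous boundary values, and it extends to Borel values by the interior estimates and a monotone class argument. In particular $F_u[Z_j]\ge0$, which closes the induction.

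\emph{Convergence.} Let $\cY$ be the class of continuous functions $Y\ge0$ with compact support in $\R^d\setminus\{0\}$ such that $F_u[\phi](x)\ge0$ whenever $\phi$ touches $Y$ from above at $x\neq0$. It contains $0$ and is closed under maxima. Fix $Y\in\cY$, and choose $K>0$ with $\cB(x,\xi)\le\frac12K|g_1(x)^t\xi|^2$ on its support. Put $e=Y-Z_{j-1}$ and $\bar e=\max e^+$. If $\bar e>0$, set
\[
k=K\bar e,\qquad\omega(e)=\frac{\bar e}{1+k}\Big(\frac{e^+}{\bar e}\Big)^{1+k}.
\]
We claim that $Z_{j-1}+\omega(e)\le Z_j$. Otherwise, with $\psi=(1-\beta)Z_j+\beta V$ and small $\beta>0$, the function $Z_{j-1}+\omega(e)-\psi$ has a positive maximum. It is attained at a point $x$ where $e>0$, and there $\cH[\psi](x;u,w_j)=\beta\cH[V](x;u,w_j)<0$. On the other hand, Lemma \ref{l:chain} with the signs reversed provides a function $\phi$ touching $Y$ from above at $x$ such that, at $(x;u,w_j)$,
\[
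\cH[\psi]=(1-s)\cH[Z_{j-1}]+s\,\cH[\phi]+\tfrac12\omega''|g_1^t\xi|^2,\qquad\xi=\nabla(\phi-Z_{j-1})(x).
\]
Here $s=\omega'\le1$, $\omega''=ks/e\ge Ks$, and $\cH[\phi]=F_u[\phi]-\cB(x,\xi)\ge-\cB(x,\xi)$. So $\cH[\psi]\ge0$, a contradiction. As $e-\omega(e)$ is nondecreasing for $e\le\bar e$, the claim gives
\[
Y-Z_j\le\bar e-\frac{\bar e}{1+K\bar e}.
\]
Iterating, we obtain $Y\le\lim_jZ_j$.

Hence $\bar Y=\sup\cY$ is lower semicontinuous and $\bar Y\le\lim_j Z_j\le V^u$. Perron's argument shows that $\bar Y$ is a supersolution of $F_u$ off the origin. Indeed, suppose that $\psi$ touches $\bar Y$ from below at $x\ne0$ and $F_u[\psi](x)>0$. For a small ball $B$ around $x$ and small $\beta>0$, the function $\psi_1=\psi-|\cdot-x|^4+\beta$ satisfies $F_u[\psi_1]>0$ in $B$ and $\psi_1<\bar Y$ on $\partial B$. By compactness some $Y\in\cY$ exceeds $\psi_1$ on $\partial B$. Replacing $Y$ by $\max\{Y,\psi_1\}$ in $B$ gives an element of $\cY$ which exceeds $\bar Y$ at $x$, and this is impossible.

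For $\eta>0$, the function $\min\{\bar Y+\eta,V\}$ is thus a supersolution of $F_u$ on $\R^d$. It follows that $V^u\le\bar Y$, and so $Z_j\uparrow V^u$. By Dini's theorem the convergence is locally uniform.

(ii) For small $\nu$, the function $V$ is admissible for the $\nu$-system. Each $V'$ from Theorem \ref{t:well}(i) is a supersolution of the perturbed operator $F_u$ for small $\nu$, so that $V^{u,\nu}\le V'$. The upper half-relaxed limit of $V^{u,\nu}$ is therefore at most $V^u$. The lower one is a supersolution of $F_u$, and hence at least $V^u$.
\end{proof}

For the outer loop we let the noise make up for what the disturbance does not dominate.

\begin{assumption}\label{a3}
There are $\theta\in[0,1)$ and a locally bounded function $K:\R^d\setminus\{0\}\to[0,\infty)$ such that
\[
\cA(x,\xi)\le\theta\,\cB(x,\xi)+\tfrac12K(x)\,|\sigma(x,w)^t\xi|^2\qquad\text{for all }x\ne0,\ \xi,\ w .
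\]
\end{assumption}

If $g_2\equiv0$ and $K\equiv0$, this is \eqref{dom0}. If $g_2\equiv0$ and $g=g_1b$ with $b$ locally bounded off the origin, it holds for every $\gamma$, whatever the rank of $g_1$.

\begin{lemma}\label{l:step}
Let Assumptions \ref{a1} and \ref{a3} hold. Let $V\in C^2$ and $S$ be supersolutions of $G$, with $V(0)=0$. Put $u=\hat u(\cdot,\nabla V)$ and $e=V-S$. Let $\bar e,k\ge0$ be such that $e\le\bar e$ and $Ke\le k$ on $\{K>0\}$. Then
\[
V^u-S\le\frac{\theta+k}{1+k}\,\bar e\qquad\text{on }\{e\le\bar e\}.
\]
\end{lemma}

\begin{proof}
By increasing $\bar e$ slightly and passing to the limit, we may assume that $\bar e>0$ and that $e<\bar e$ on $\{K>0\}$. Let $\omega$ be the convex function which vanishes on $(-\infty,0]$ and has derivative
\[
\omega'(t)=(1-\theta)\min\{1,t/\bar e\}^k\qquad\text{for }t>0 .
\]
The function $\Psi=V-\omega(e)$ is lower semicontinuous, and $\min\{V,S\}\le\Psi\le V$. We show that it is a supersolution of $F_u$.

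Let $\psi$ touch $\Psi$ from below at $x$. If $e(x)\le0$, then $\psi$ touches $V$ from below, and $F_u[\psi](x)\le G[V](x)\le0$. Let $e(x)>0$, so that $x\neq0$, and put $s=\omega'(e(x))\in(0,1-\theta]$. If $K(x)>0$, then $\omega$ is smooth near $e(x)$ and $\omega''=ks/e(x)\ge K(x)s$. If $K(x)=0$, we replace $\omega$ by its tangent at $e(x)$. By convexity $\psi$ still touches from below, and again $\omega''\ge K(x)s$. In both cases \eqref{chain}, \eqref{loss} and \eqref{gain} give
\[
\cH[\psi](x;u(x),w)\le s\Big(\cA(x,\xi)-(1-s)\cB(x,\xi)-\tfrac12K(x)|\sigma^t\xi|^2\Big)\le0,
\]
because $1-s\ge\theta$.

Hence $V^u-S\le e-\omega(e)$. The right-hand side is nondecreasing in $e$, and $\omega(\bar e)=(1-\theta)\bar e/(1+k)$.
\end{proof}

\begin{theorem}\label{t:outer}
Let Assumptions \ref{a1}, \ref{a2} and \ref{a3} hold, and let $(V_i)$ be produced by Algorithm \ref{alg}.
\begin{enumerate}
\item[(i)] If $U$ is bounded, then $V_i$ decreases to $V_\gamma$ locally uniformly on $\R^d$. In particular, $V_\gamma$ is continuous.
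\item[(ii)] Let $U$ be arbitrary. Suppose that $K$ vanishes outside $B_\rho$ and that $k=\sup KV_0<\infty$. Then $\bar e_i=\sup_{B_\rho}(V_i-V_\gamma)$ satisfies
\[
\bar e_i\le\frac{\theta+k}{1+k}\,\bar e_{i-1}+\eps_i\qquad\text{whenever }r_i\ge\rho .
\]
If $K\equiv0$, the pointwise estimate \eqref{rate0} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (ii) is Lemma \ref{l:step} with $V=V_{i-1}$ and $S=V_\gamma$. If $K\equiv0$, we take $k=0$ and $\bar e=e(x)$ at a given point $x$.

For (i) we first approximate $V_\gamma$ by strict supersolutions. Put $e=V_0-V_\gamma\ge0$ and $\beta=(1-\theta)/2$, and fix $\eta\in(0,\beta]$. Let $K_0$ bound $K$ on the compact set $\{V_0\ge\eta\}\cap\overline B_{\rho_0}$. Choose a smooth concave function $\chi$ on $[0,\infty)$ such that
\[
\chi(0)=0,\qquad\chi'(t)=\eta\exp(-K_0t)\ \text{ for }t\le M\rho_0^2,\qquad t_0:=\inf\chi'>0 .
\]
We claim that $S=\min\{V_0,\,V_\gamma+\eta+\chi(e)\}$ is a strict supersolution of $G$.

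Let $\psi$ touch $S$ from below at $x$. If $S(x)=V_0(x)$, Assumption \ref{a2} applies. Otherwise $V_0(x)\ge e(x)>\eta$. Lemma \ref{l:chain} with $\omega(e)=e-\chi(e)-\eta$ then gives a function $\phi$ touching $V_\gamma$ from below such that
\[
\cH[\psi]=t\,\cH[V_0]+(1-t)\cH[\phi]+\tfrac12\chi''|\sigma^t\xi|^2,\qquad t=\chi'(e(x))\in[t_0,\beta].
\]
We use the control $v=\hat u(x,\nabla\phi(x))$. If $|x|\ge\rho_0$, then \eqref{far} gives $\cH[\psi](x;v,w)\le-\frac12t_0\delta_0(|x|^2+|w|^2)$. If $|x|<\rho_0$, then $\chi''=-K_0t$, and by \eqref{loss}
\[
\cH[\psi](x;v,w)\le N+t\,\cA(x,\xi)-\tfrac12tK_0|\sigma^t\xi|^2,\qquad N=t\,\hH[V_0]+(1-t)\hH[\phi].
\]
We have $N\le-t(1-t)\cB(x,\xi)$ by \eqref{gain}, and $N\le-t\delta_0(|x|^2+|w|^2)$ by Assumption \ref{a2}. Average these two bounds with weights $1-\beta$ and $\beta$. Since $(1-\beta)(1-t)\ge1-2\beta=\theta$, Assumption \ref{a3} yields
\[
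\cH[\psi](x;v,w)\le-\beta t_0\delta_0(|x|^2+|w|^2).
\]
This proves the claim. Note that $S\le V_\gamma+\eta(1+V_0)$.

Given $r$, take $\hat S$ and $O$ from Lemma \ref{l:loc}. The function $\hat S$ is a supersolution of $G$ on all of $\R^d$, because outside $O$ its test functions touch $V_0$. Put $K_1=\sup_OK$ and $\bar e_i=\sup(V_i-\hat S)^+$. These numbers are finite and $\bar e_i$ is nonincreasing. Since $V_i\le\hat S$ outside $O$, Lemma \ref{l:step} applies with $k=K_1\bar e_{i-1}$. As soon as $O\subset B_{r_i}$, it gives
\begin{equation}\label{rec}
\bar e_i\le\bar e_{i-1}-\frac{(1-\theta)\,\bar e_{i-1}}{1+K_1\bar e_{i-1}}+\eps_i .
\end{equation}
Hence $\bar e_i\to0$. On $B_r$ we have $V_\gamma\le V_i\le V_\gamma+\eta(2+V_0)+\bar e_i$, and $\eta$ is arbitrarily small.
\end{proof}

The $\nu$-system always satisfies Assumption \ref{a3}, with $\theta=0$ and $K=C/(\nu\varrho^2)$. This leads to a result which needs no domination. The function $V_\gamma$ is nonincreasing in $\gamma$, and by Assumption \ref{a2} it also exists at slightly smaller levels. We write $V_{\gamma-}=\inf_{\gamma'<\gamma}V_{\gamma'}$.

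\begin{theorem}\label{t:visc}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $U$ be bounded. For small $\nu>0$, let $V_i^\nu$ be produced by Algorithm \ref{alg} for the $\nu$-system, with $\eps_i\le\nu^2$ and $r_i\ge1/\nu$. Choose indices $i(\nu)$ with $\nu\,i(\nu)\to\infty$, and put
\[
\underline V_\gamma(x)=\liminf_{\nu\to0,\ x'\to x}V^\nu_{i(\nu)}(x'),\qquad
\overline V_\gamma(x)=\limsup_{\nu\to0,\ x'\to x}V^\nu_{i(\nu)}(x').
\]
Then
\begin{equation}\label{sand}
V_\gamma\le\underline V_\gamma\le\overline V_\gamma\le V_{\gamma-}\qquad\text{on }\R^d .
\end{equation}
This has the following consequences.
\begin{enumerate}
\item[(i)] If $V_{\gamma-}=V_\gamma$, then $V^\nu_{i(\nu)}\to V_\gamma$ locally uniformly.
\item[(ii)] For each $x$, one has $V^\nu_{i(\nu)}(x)\to V_\gamma(x)$ at all but countably many of the levels $\gamma$ at which Assumption \ref{a2} holds.
\item[(iii)] At every such level and at every $x$,
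\[
\lim_{\gamma'\downarrow\gamma}\underline V_{\gamma'}(x)=\lim_{\gamma'\downarrow\gamma}\overline V_{\gamma'}(x)=V_\gamma(x).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We have $0\le V_i^\nu\le V_0$. By stability $\underline V_\gamma$ is a supersolution of $G$, so $V_\gamma\le\underline V_\gamma$.

For the upper bound take $\gamma'<\gamma$ close to $\gamma$, and $1<\mu<\gamma^2/\gamma'^2$. Let $\psi$ touch $\mu V_{\gamma'}$ from below at $x$. With $v=\hat u(x,\nabla\psi(x)/\mu)$ we obtain, at the level $\gamma$,
\[
\cH[\psi](x;v,w)\le-(\mu-1)\ell(x)-(\gamma^2-\mu\gamma'^2)|w|_P^2 .
\]
So $S=\min\{\mu V_{\gamma'},V_0\}$ is a strict supersolution of $G$. Given $r$ and $\eta$, take $\hat S$ and $O$ from Lemma \ref{l:loc}. They do not depend on $\nu$. On $O$, the Hessians of functions touching $\hat S$ from below are bounded above, and $|x|$ is bounded away from zero. Outside $O$, such functions touch $V_0$. By strictness, $\hat S$ is therefore a supersolution for the $\nu$-system if $\nu$ is small.

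For small $\nu$ we also have $O\subset B_{1/\nu}$. Then $\bar e_i=\sup(V_i^\nu-\hat S)^+$ satisfies \eqref{rec} for all $i\geq1$, with $\theta=0$ and $K_1=C_1/\nu$. Here $C_1$ and $\bar e_0$ are independent of $\nu$. As long as $\bar e_{i-1}\ge\nu$, and if $\nu$ is small,
\[
\bar e_{i-1}-\bar e_i\ge\frac\nu{1+C_1}-\nu^2\ge\frac\nu{2(1+C_1)} .
\]
Hence $\bar e_i\le\nu$ for all $i\ge2(1+C_1)\bar e_0/\nu$. Since $\nu\,i(\nu)\to\infty$ and $\hat S$ is continuous,
\[
\overline V_\gamma\le\hat S\le\mu V_{\gamma'}+\eta\qquad\text{on }B_r .
\]
Letting $\eta\to0$, $\mu\to1$, $r\to\infty$ and $\gamma'\uparrow\gamma$ proves \eqref{sand}.

Assertion (i) follows because the two half-relaxed limits agree. Assertion (ii) holds because a monotone function has only countably many jumps. For (iii), \eqref{sand} at a level $\gamma'>\gamma$ gives $V_{\gamma'}\le\underline V_{\gamma'}\le\overline V_{\gamma'}\le V_\gamma$. As $\gamma'\downarrow\gamma$, the lower semicontinuous functions $V_{\gamma'}$ increase. By stability their limit is a supersolution at the level $\gamma$, and so it equals $V_\gamma$.
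\end{proof}

\section{Examples}\label{s:ex}

We consider the planar system
\[
\dot y=-y+u+w,\qquad U=[-1,1]^2,\qquad R=P=I,
\]
at a level $\gamma\neq1$. Condition \eqref{dom0} holds with equality for $\theta=\gamma^2$. As a function of $x$ and the gradient $p$,
\[
G(x,p)=-x^tp+\ell(x)+\Phi(p),\qquad\Phi(p)=\min_{u\in U}\{u^tp+|u|^2\}+\frac{|p|^2}{4\gamma^2}.
\]
The function $\Phi$ is even in $p_2$ and equals $(\gamma^{-2}-1)|p|^2/4$ for $|p|\le2$. It satisfies $|\nabla\Phi(p)|\le L|p|$ with $L=(1+\gamma^{-2})/2$.

Put $a=1/(20L)$ and $x^*=(1,0)$. Choose $\zeta\in C_c^\infty(B_{1/2}(x^*))$, nonnegative and even in $x_2$, with $\zeta(x^*)>0$ and $|\nabla(\zeta|x_2|)|\le1/2$. Set
\[
V^*(x)=a\big(|x|^2\pm\zeta(x)|x_2|\big),\qquad\ell=x^t\nabla V^*-\Phi(\nabla V^*),
\]
with the plus sign if $\gamma<1$ and the minus sign if $\gamma>1$. Then $0\le V^*\le2a|x|^2$ and $|\nabla V^*-2ax|\le a|x|$. The function $\ell$ is even in $x_2$, so it extends to a locally Lipschitz function across the axis. It satisfies $a|x|^2/2\le\ell\le4a|x|^2$. For $V_0=4a|x|^2$ and $u_0=0$,
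\[
\cH[V_0](x;0,w)\le-\big(4a-32a^2\gamma^{-2}\big)|x|^2-\tfrac12\gamma^2|w|^2 .
\]
Since $a<\gamma^2/10$, Assumptions \ref{a1} and \ref{a2} hold.

The function $V^*$ solves $G=0$ wherever it is differentiable. The other points are those with $x_2=0$ and $\zeta(x)>0$. There the segment of vectors $2ax+(0,s)$ with $|s|\le a\zeta(x)$ is the subdifferential if $\gamma<1$, and the superdifferential if $\gamma>1$. The opposite differential is empty. On this segment
\begin{equation}\label{kink}
G\big(x,2ax+(0,s)\big)=\tfrac14(1-\gamma^{-2})\big(a^2\zeta(x)^2-s^2\big).
\end{equation}
In both cases $V^*$ is thus a viscosity solution, and $V_\gamma\le V^*$.

Every $C^1$ supersolution $V$ of $G$ satisfies $V\ge V^*$. Otherwise, for some $\eta>0$, the function $V^*-\eta|x|^4-V$ has a positive maximum at a point $x\ne0$. Put $\xi=4\eta|x|^2x$. Then $p=\nabla V(x)+\xi$ is a supergradient of $V^*$, so $G(x,p)\ge0$ and $|p|\le3a|x|$. From $\eta|x|^4<V^*(x)$ we get $|\xi|\le8a|x|$. Hence
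\[
G(x,\nabla V(x))\ge x^t\xi-L(|p|+|\xi|)|\xi|\ge(1-11La)|x||\xi|>0,
\]
which is a contradiction.

\subsection{Example 1: convergence to a nonsmooth value function}
Let $\gamma<1$. The iterates exist by Theorem \ref{t:well}, lie above $V^*$, and converge to $V_\gamma$ by Theorem \ref{t:det}. Therefore $V_\gamma=V^*$. This function is not differentiable, so the problem is outside the scope of \cite{KK26}. Nevertheless \eqref{rate0} holds with $\theta=\gamma^2$, and Theorem \ref{t:det}(ii) applies as well.

\subsection{Example 2: sharpness of the threshold}
Let $\gamma>1$, and put $\psi=a|x|^2+|x-x^*|^2$. By \eqref{kink} we have $G[\psi](x^*)>0$. So $G[\psi]>0$ on a closed ball $B$ around $x^*$, of some radius $\rho>0$. Suppose that a $C^1$ supersolution $V$ satisfies $V<V^*+\rho^2$ on $B$. Then $V-\psi<0$ on $\partial B$, while $V(x^*)\ge V^*(x^*)=\psi(x^*)$. At an interior maximum of $V-\psi$ we find $G[V]=G[\psi]>0$, which is impossible. Consequently
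\[
\sup_B\,(V_i-V_\gamma)\ge\rho^2\qquad\text{for all }i,
\]
for any initialization and any tolerances. Theorem \ref{t:det}(i) thus fails for every $\theta>1$. Assumption \ref{a3} cannot be dropped from Theorem \ref{t:outer}, and without it the iteration has to be modified, as is done in Theorem \ref{t:visc}.

\section*{Concluding remarks}

One strict dissipation inequality for the initial control, together with a smoothing step of arbitrarily small size, makes the outer loop well defined and robustly stabilizing without any regularity of the value function. Whether the loop reaches the viscosity solution depends on the balance between control, disturbance and noise. For bounded constraint sets, an unfavourable balance can be corrected by a vanishing artificial noise, in the sense of Theorem \ref{t:visc}.

Some questions remain open. We have not treated the borderline case $\theta=1$, and Theorem \ref{t:outer}(i) comes without an explicit rate. When the disturbance enters the diffusion, our results cover the outer loop but not the inner one. Finally, Theorem \ref{t:visc} concerns the values only. It does not assert that the feedbacks computed for the $\nu$-system are nearly optimal for the original system.

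\begin{thebibliography}{99}

\bibitem{ALH06} M. Abu-Khalaf, F. L. Lewis and J. Huang, \emph{Policy iterations on the Hamilton-Jacobi-Isaacs equation for $H_\infty$ state feedback control with input saturation}, IEEE Trans. Automat. Control 51 (2006), 1989--1995.

\bibitem{BCD97} M. Bardi and I. Capuzzo-Dolcetta, \emph{Optimal Control and Viscosity Solutions of Hamilton-Jacobi-Bellman Equations}, Birkh\"auser, 1997.

\bibitem{BM98} R. W. Beard and T. W. McLain, \emph{Successive Galerkin approximation algorithms for nonlinear optimal and robust control}, Internat. J. Control 71 (1998), 717--743.

\bibitem{BT11} B. Bouchard and N. Touzi, \emph{Weak dynamic programming principle for viscosity solutions}, SIAM J. Control Optim. 49 (2011), 948--962.

\bibitem{CK26} N. Cho and Y. Kim, \emph{Policy iteration for stationary discounted Hamilton-Jacobi-Bellman equations: a viscosity approach}, arXiv:2604.10191.

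\bibitem{CIL92} M. G. Crandall, H. Ishii and P.-L. Lions, \emph{User's guide to viscosity solutions of second order partial differential equations}, Bull. Amer. Math. Soc. 27 (1992), 1--67.

\bibitem{CM22} L. Cui and L. Molu, \emph{Robust policy optimization in continuous-time mixed $\cH_2/\cH_\infty$ stochastic control}, arXiv:2209.04477.

\bibitem{EAH25} T. Ehring, B. Azmi and B. Haasdonk, \emph{On the convergence of the policy iteration for infinite-horizon nonlinear optimal control problems}, arXiv:2507.09994.

\bibitem{GT} D. Gilbarg and N. S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, Springer, 2001.

\bibitem{G26} D. A. Gomes, X. Guo, Y. Kim, H. V. Tran and Y. P. Zhang, \emph{Newton's method and policy iterations for viscous Hamilton-Jacobi equations}, arXiv:2611.15678.

\bibitem{GTZ25} X. Guo, H. V. Tran and Y. P. Zhang, \emph{Policy iteration for nonconvex viscous Hamilton-Jacobi equations}, arXiv:2503.02159.

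\bibitem{IRZ21} K. Ito, C. Reisinger and Y. Zhang, \emph{A neural network based policy iteration algorithm with global $H^2$-superlinear convergence for stochastic games on domains}, Found. Comput. Math. 21 (2021), 331--374.

\bibitem{KSS20} B. Kerimkulov, D. \v{S}i\v{s}ka and \L. Szpruch, \emph{Exponential convergence and stability of Howard's policy improvement algorithm for controlled diffusions}, SIAM J. Control Optim. 58 (2020), 1314--1340.

\bibitem{Ko00} M. Kobylanski, \emph{Backward stochastic differential equations and partial differential equations with quadratic growth}, Ann. Probab. 28 (2000), 558--602.

\bibitem{Kr00} N. V. Krylov, \emph{On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients}, Probab. Theory Related Fields 117 (2000), 1--16.

\bibitem{KK20} S. Kundu and K. Kunisch, \emph{Policy iteration for Hamilton-Jacobi-Bellman equations with control constraints}, arXiv:2004.03558.

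\bibitem{KK26} S. Kundu and K. Kunisch, \emph{Policy iteration for Hamilton-Jacobi-Isaacs equations with control constraints and comparison with Hamilton-Jacobi-Bellman equations}, arXiv:2609.29368.

\bibitem{KS26} K. Kunisch and J. Schr\"oder, \emph{Local regularity analysis for Hamilton-Jacobi-Isaacs equations arising from zero-sum two-player games}, arXiv:2612.03915.

\bibitem{R68} R. Richberg, \emph{Stetige streng pseudokonvexe Funktionen}, Math. Ann. 175 (1968), 257--286.

\bibitem{RS00} L. Rosier and E. D. Sontag, \emph{Remarks regarding the gap between continuous, Lipschitz, and differentiable storage functions for dissipation inequalities appearing in $H_\infty$ control}, Systems Control Lett. 41 (2000), 237--249.

\bibitem{S96} P. Soravia, \emph{$\cH_\infty$ control of nonlinear systems: differential games and viscosity solutions}, SIAM J. Control Optim. 34 (1996), 1071--1097.

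\bibitem{TTZ23} W. Tang, H. V. Tran and Y. P. Zhang, \emph{Policy iteration for the deterministic control problems -- a viscosity approach}, arXiv:2301.00419.

\bibitem{V92} A. J. van der Schaft, \emph{$L_2$-gain analysis of nonlinear systems and nonlinear state feedback $H_\infty$ control}, IEEE Trans. Automat. Control 37 (1992), 770--784.

\bibitem{WZ26} Z. Wang and Z. Zhou, \emph{Infinite-horizon policy iteration for controlled diffusions with unbounded coefficients}, arXiv:2612.43583.

\end{thebibliography}

\end{document}
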